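# Relays and the Small-Time Decay of the Linear-Quadratic Kernel of the Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aubin-Frankowski and Bensoussan attached an operator-valued reproducing kernel to the Linear Quadratic Regulator (LQR) of a parabolic equation. For the heat equation on $\mathbb R^d$, we study the block of this kernel between two sets at positive distance, taking its largest norm over horizons at most $T$. As $T\to0$, the logarithm of this norm is equivalent to minus the cost of the cheapest chain that hops alternately between the control region and the region where the state is penalized. A hop of length $r$ costs $r^2/4T+\log(1/T)$. This holds for open sets with a measure density property and almost every weight of the state cost. The term of order $1/T$ is obtained for arbitrary open sets and all but countably many weights, and for every positive weight if the two regions have disjoint closures. If the regions intersect, Gaussian bounds fail for every positive weight. The results carry over to the Riccati operator.

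## I. Introduction

Our starting point is [1], where the trajectories of a linear parabolic control system, normed by the quadratic cost, are shown to form a reproducing kernel Hilbert space. The example treated there is the heat equation without state cost, whose kernel is built from Gaussians. Varadhan's formula [2], extended to pairs of sets in [3], says that heat crosses a distance $r$ in a short time $T$ with attenuation $e^{-(r^2+o(1))/4T}$. We ask what replaces this formula for the kernel of [1] once the state is penalized. Equivalently, how strongly does the optimal feedback at one place depend on the temperature at another?

The closest results we know concern exponential localization in space. It was established for spatially invariant feedbacks by Bamieh, Paganini and Dahleh [4], studied for spatially decaying systems in [5], and proved for perturbations of PDE-constrained problems in [6]. Decay rates of stationary, spatially invariant Kalman filters are analyzed in [7]. These works do not give the small-time rate, or a matching lower bound for general control and observation regions.

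We find that the two regions act as relays. A signal runs forward in time through the state equation and backward through the adjoint equation, so it can use the same time interval many times. For sets with a measure density property and almost every weight, the rate is the value of a routing problem (Theorem 1). It is of order $1/T$ across gaps, of order $\sqrt{\log(1/T)/T}$ along rectifiable curves where the regions meet, and of intermediate order along a von Koch interface. The main difficulty is that the contributions of the routes alternate in sign. We control their cancellation by complex analysis and, for separated regions, by Holmgren's theorem.

Section II expands the kernel and relates it to the Riccati operator. Section III identifies and evaluates the rate. Section IV reduces or removes the exceptional set of weights, and then treats a free initial condition.

## II. Linear Quadratic Regulator for the heat equation

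### A. Setting and statement of the question

Let $H=L^2(\mathbb R^d)$ and $S_t=e^{t\Delta}$, the convolution with $g_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t}$. We write $1_D$ for multiplication by the indicator of $D$. Throughout, $\omega,O,E,F$ are nonempty open subsets of $\mathbb R^d$. For a weight $\theta>0$ and $u\in L^2(0,T;L^2(\omega))$, consider
$$
\frac{dy}{dt}-\Delta y=1_\omega u,\qquad J(u)=\int_0^T\big[\theta\|1_Oy(t)\|^2+\|u(t)\|^2\big]dt. \tag{1}
$$
In the notation of [1], $A=-\Delta$, $B=1_\omega$, $M=\theta1_O$ and $N=\mathrm{Id}$.

The trajectories with $y(0)=0$ form a Hilbert space with squared norm $J$. Its kernel $K^1_T(s,t)\in\mathcal L(H)$ is characterized by $(y(t),z)_H=\langle y,K^1_T(\cdot,t)z\rangle$. The Riccati operator $P_T(t)$ gives the optimal cost $(P_T(t)z,z)_H$ on $[t,T]$ from the state $z$, and the optimal feedback is $u=-1_\omega P_Ty$ [8].

We study, as $T\to0$,
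$$
\Gamma_T(E,F)=\sup_{0<\tau\le T}\|1_EK^1_\tau(\tau,\tau)1_F\|. \tag{2}
$$
Our upper bounds hold for all pairs of times. The results are therefore unchanged if $K^1_\tau(\tau,\tau)$ is replaced by $K^1_\tau(s,t)$ and the supremum also runs over $s,t\le\tau$.

### B. Expansion of the kernel

For $k\ge0$, put $n=2k+2$, $t_0=s$, $t_n=t$, and
$$
W_k(s,t)=\int S_{|t_0-t_1|}\,1_\omega\,S_{|t_1-t_2|}\,1_O\cdots1_\omega\,S_{|t_{n-1}-t_n|}\;dt_1\cdots dt_{n-1}. \tag{3}
$$
The indicators alternate, and the integral is over the zigzags $t_0>t_1<t_2>\dots<t_n$ in $[0,T]$. A tilde will indicate that $\omega$ and $O$ are exchanged.

**Proposition 1.** *If $\theta T^2<1$, then*
$$
K^1_T(s,t)=\sum_{k\ge0}(-\theta)^kW_k(s,t). \tag{4}
$$
*For every $T>0$,*
$$
\sup_{0\le t\le T}\|1_EP_T(t)1_F\|=\theta\,\widetilde\Gamma_T(E,F). \tag{5}
$$

*Proof.* For $f\in L^2(0,T;H)$, let $(\mathcal Sf)(s)=\mathcal S_sf=\int_0^sS_{s-\tau}f(\tau)d\tau$. Then $J(u)=(u,\Lambda u)$, where $\Lambda=\mathrm{Id}+\theta1_\omega\mathcal S^*1_O\mathcal S1_\omega$, and $(y(t),z)_H=(u,1_\omega\mathcal S_t^*z)$. Hence
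$$
K^1_T(s,t)=\mathcal S_s1_\omega\Lambda^{-1}1_\omega\mathcal S_t^*.
$$
Since $\|\mathcal S\|\le T$, the Neumann series gives (4).

Let $(\mathcal Rz)(t)=S_tz$. Minimizing $\theta\|1_O(\mathcal Rz+\mathcal S1_\omega u)\|^2+\|u\|^2$ gives
$$
P_T(0)=\theta\,\mathcal R^*1_O(\mathrm{Id}+\theta1_O\mathcal S1_\omega\mathcal S^*1_O)^{-1}1_O\mathcal R.
$$
Time reversal exchanges $\mathcal S$ and $\mathcal S^*$ and turns $\mathcal R$ into $\mathcal S_T^*$. Thus $P_T(0)=\theta\widetilde K^1_T(T,T)$. Finally, $P_T(t)=P_{T-t}(0)$. ∎

By (5), each result on $\Gamma_T$ is also a result on the Riccati operator with horizon $T$. We use (4) to define $K^1_T$ for complex $\theta$.

For $\theta=0$ and $\omega=\mathbb R^d$, formula (4) reduces to $\frac12\int_{|t-s|}^{t+s}S_\tau\,d\tau$, the example of [1, Section III-F]. Its mass is $\min(s,t)$, so it does not reduce further to half of a single heat kernel as written there.

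## III. Decay rate of the kernel

### A. Chains of relays

A *chain* from $E$ to $F$ is a sequence $(x_0,\dots,x_n)$ with $n\ge2$ even and $x_j\in D_j$, where
$$
(D_0,\dots,D_n)=(E,\omega,O,\omega,\dots,O,\omega,F).
$$
Its *energy* is $\mathcal E=\sum_j|x_j-x_{j-1}|^2$. Such sums also define Euclidean first-passage percolation [9]. For small $T$, set
$$
L=\log(1/T),\qquad\varepsilon=L^{-1/2},
$$
and define, with infima over all chains,
$$
\rho(E,F)=\inf\mathcal E,\qquad \mathcal C_T(E,F)=\inf\Big(\frac{\mathcal E}{4T}+nL\Big). \tag{6}
$$
Replacing the sets by their closures does not change these numbers. The arithmetic-geometric mean inequality, applied to each hop, gives
$$
\frac{\mathcal E}{4T}+nL\ \ge\ \sqrt{L/T}\,\sum_j|x_j-x_{j-1}|\ \ge\ \sqrt{L/T}\,\operatorname{dist}(E,F). \tag{7}
$$

An open set $D$ has the *measure density property* if, for some $c>0$, $|D\cap B(x,r)|\ge cr^d$ for all $x\in D$ and $0<r\le1$. Examples are $\mathbb R^d$, bounded Lipschitz domains and their exteriors.

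### B. Bounds on the terms

**Lemma 1.** *For $R\ge1$ there is $T_0=T_0(R,d)$ such that, for $s,t\le T\le T_0$ and complex $|\theta|\le R$,*
$$
\|1_EK^1_T(s,t)1_F\|\le T^{-1}e^{-(1-\varepsilon)\mathcal C_T(E,F)}. \tag{8}
$$
*The bound persists if the spatial integrations in (3) and the infimum defining $\mathcal C_T$ are restricted to the same measurable family of chains.*

*Proof.* For $0<\tau\le T$,
$$
g_\tau(x)\le\varepsilon^{-d/2}e^{-(1-\varepsilon)|x|^2/4T}g_{\tau/\varepsilon}(x).
$$
Apply this to the $n$ heat kernels in (3). Convolution with $g_{\tau/\varepsilon}$ is a contraction, and the time integrals contribute at most $T^{n-1}$. Therefore
$$
\|1_EW_k(s,t)1_F\|\le T^{-1}q^ne^{-(1-\varepsilon)\mathcal C_T},\qquad q=T^\varepsilon\varepsilon^{-d/2}=e^{-\sqrt L}L^{d/4}.
$$
Since $q\to0$, we have $\sum_kR^kq^{2k+2}\le1$ for small $T$. ∎

**Lemma 2.** *For $c>0$ there are $C$ and $T_0$, depending only on $c$ and $d$, with the following property. Let $T\le T_0$, and let a chain with $n=2k+2$ satisfy $|D_j\cap B(x_j,\sqrt T)|\ge cT^{d/2}$ for all $j$. Then there are nonnegative unit vectors $f\in L^2(E)$ and $h\in L^2(F)$ such that*
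$$
(f,W_k(T,T)h)\ge\exp\Big[-(1+C\varepsilon)\Big(\frac{\mathcal E}{4T}+nL\Big)\Big]. \tag{9}
$$

*Proof.* Put $D_j'=D_j\cap B(x_j,\sqrt T)$, and let $f,h$ be the normalized indicators of $D_0',D_n'$. In (3), restrict the $j$-th space variable to $D'_j$. Restrict $t_j$ to $[0,\varepsilon T]$ for odd $j$ and to $[(1-\varepsilon)T,T]$ for even $j$.

Each hop then lasts between $(1-2\varepsilon)T$ and $T$. Its squared length is at most $(1+\varepsilon)(|x_j-x_{j-1}|^2+4T/\varepsilon)$. Hence
$$
(f,W_k(T,T)h)\ge\big(c(4\pi)^{-d/2}\varepsilon T\big)^n\exp\Big[-\frac{1+\varepsilon}{1-2\varepsilon}\Big(\frac{\mathcal E}{4T}+\frac n\varepsilon\Big)\Big].
$$
This implies (9), because $\log(1/\varepsilon)\le1/\varepsilon=\varepsilon L$. ∎

### C. Identifying the rate

We can now state the analogue of Varadhan's formula.

**Theorem 1.** *Assume that $\omega,O,E,F$ have the measure density property and that $\operatorname{dist}(E,F)>0$. Then, for almost every $\theta>0$,*
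$$
\lim_{T\to0}\frac{\log\Gamma_T(E,F)}{\mathcal C_T(E,F)}=-1. \tag{10}
$$
*The exceptional set may depend on the four sets. The upper limit is at most $-1$ for every $\theta>0$, even without the density assumption.*

*Proof.* By (7), $L\le\varepsilon\mathcal C_T$ for small $T$. The right side of (8) is then at most $e^{-(1-2\varepsilon)\mathcal C_T}$, which increases with $T$. This proves the upper bound.

For the lower bound we use Cartan's estimate [10, Chapter I, Theorem 11]. Let $\psi$ be holomorphic on $|z|\le2eR$ with $\psi(0)=1$, and let $0<\eta<1$. Then, on $|z|\le R$ and outside discs whose radii sum to at most $4\eta R$,
$$
\log|\psi(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w|\le2eR}|\psi(w)|.
$$

Fix $R>1$. For small $T$, choose a chain of cost at most $(1+\varepsilon)\mathcal C_T$ and take $f,h$ from Lemma 2. Set
$$
\varphi_T(\theta)=(f,K^1_T(T,T)h)=\sum_k(-\theta)^k(f,W_k(T,T)h).
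$$
At $\theta=-1$ all the terms are nonnegative, so $\varphi_T(-1)\ge e^{-(1+C\varepsilon)\mathcal C_T}$. By Lemma 1, the function $\psi(z)=\varphi_T(z-1)/\varphi_T(-1)$ satisfies $\log|\psi|\le C\varepsilon\mathcal C_T$ on $|z|\le2eR$. Cartan's estimate with $\eta=L^{-4}$ gives
$$
\log|\varphi_T(\theta)|\ge-(1+C\varepsilon\log L)\,\mathcal C_T \tag{11}
$$
for all $\theta\in(0,R-1]$ outside a set of measure at most $8RL^{-4}$.

Along $T_j=e^{-\sqrt j}$ these measures are summable. By the Borel–Cantelli lemma, almost every $\theta\in(0,R-1]$ satisfies (11) at $T_j$ for all large $j$.

If $T_{j+1}\le T\le T_j$, then $\Gamma_T\ge|\varphi_{T_{j+1}}(\theta)|$. Moreover $\mathcal C_{T_{j+1}}/\mathcal C_T\to1$, because $T_j/T_{j+1}$ and $\log T_{j+1}/\log T_j$ both tend to $1$. Since $\varepsilon\log L\to0$ and $R$ is arbitrary, (10) follows. ∎

### D. Evaluation of the cost

Let $Z=\overline\omega\cap\overline O$. Denote by $\ell(E,F)$ the infimum of the lengths of curves in $Z$ joining $\overline E$ to $\overline F$, with $\inf\emptyset=+\infty$.

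**Proposition 2.** *As $T\to0$, $4T\mathcal C_T\to\rho(E,F)$. If $E,F$ are bounded and at positive distance, then also $\sqrt{T/L}\,\mathcal C_T\to\ell(E,F)$.*

*Proof.* The first limit follows from $TL\to0$. For the second, put $b=2\sqrt{TL}$, so that
$$
\sqrt{T/L}\,\mathcal C_T=\inf\frac12\Big(\frac{\mathcal E}b+nb\Big). \tag{12}
$$
Cut a curve in $Z$ of length $l$ into an even number $n=l/b+O(1)$ of equal arcs. Then $\mathcal E\le l^2/n$, so the upper limit of (12) is at most $l$.

Conversely, take chains for which the expression in (12) stays bounded along a sequence $b\to0$. Their hops have length $O(\sqrt b)$, so $n\to\infty$. Every point of the corresponding polygonal lines is thus within $O(\sqrt b)$ of both $\omega$ and $O$. By (7) these lines have bounded length, and a subsequence converges uniformly to a curve in $Z$ from $\overline E$ to $\overline F$. We conclude by (7) and the lower semicontinuity of length. ∎

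Thus, under the assumptions of Theorem 1, if $E,F$ are bounded and $\ell(E,F)<\infty$, then for almost every $\theta$
$$
\log\Gamma_T(E,F)\sim-\ell(E,F)\sqrt{\frac{\log(1/T)}T}.
$$
The regions need not overlap. For example, $Z$ may be their common boundary.

### E. Example of a fractal interface

Let $\omega$ and $O$ be the interior and exterior of the von Koch snowflake $Z\subset\mathbb R^2$. Both have the measure density property. With $m=\log4/\log3$, the curve has a parametrization $\gamma$ on the circle such that $|\gamma(s)-\gamma(t)|^m\asymp\operatorname{dist}(s,t)$. Let $E,F$ be balls at positive distance, both meeting $Z$.

One can go from $E$ to $F$ along $Z$ in $O(b^{-m})$ hops of length $O(b)$. Hence (12) is $O(b^{1-m})$.

Conversely, every hop other than the first and the last crosses $Z$. The triangle inequality for the parameters of the crossing points gives $\sum_j|x_j-x_{j-1}|^m\ge c\operatorname{dist}(E,F)^m$. Since $r^2/b+b\ge r^mb^{1-m}$, the quantity (12) is comparable to $b^{1-m}$. For almost every $\theta$, therefore,
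$$
-\log\Gamma_T(E,F)\asymp T^{-m/2}\big(\log(1/T)\big)^{1-m/2}.
$$
In this example the decay of the kernel, or of the Riccati operator, reveals the dimension of the interface.

## IV. Reducing the set of exceptional weights

### A. Overlapping regions

**Theorem 2.** *Let $E,F$ be balls at positive distance, and suppose that the shortest segment between their closures lies in $\omega\cap O$. Then, for every $\theta>0$,*
$$
\lim_{T\to0}\sqrt{\frac T{\log(1/T)}}\,\log\Gamma_T(E,F)=-\operatorname{dist}(E,F).
$$

*Proof.* The upper bound follows from Theorem 1 and (7).

For the lower bound, first let $\omega=O=\mathbb R^d$, and indicate the weight by a superscript. Take balls $E'\Subset E$ and $F'\Subset F$. For $\mu$ close to $1$, we have $\mu E'\subset E$ and $\mu F'\subset F$. Parabolic scaling in (3) then gives
$$
\Gamma^\theta_{\mu^2T}(E,F)\ge\mu^2\,\Gamma_T^{\mu^4\theta}(E',F').
$$
Choose $\mu$ so that $\mu^4\theta$ is not exceptional for $E',F'$. By Theorem 1 and Proposition 2, the lower limit is at least $-\mu\operatorname{dist}(E',F')$. Let $\mu\to1$, and then let $E',F'$ increase to $E,F$.

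For general $\omega,O$, the block $1_EK_T^11_F$ differs from the one just treated only through sequences with a vertex outside $\omega\cap O$. The function $\operatorname{dist}(\cdot,E)+\operatorname{dist}(\cdot,F)$ is proper and attains its minimum only on the shortest segment. These sequences therefore have length at least $\operatorname{dist}(E,F)+\eta$, for some $\eta>0$. By (7) and the last assertion of Lemma 1, their contribution is negligible. ∎

In particular, if $\omega\cap O\ne\emptyset$, there are balls at positive distance between which no bound $Ce^{-c/T}$ holds, whatever $\theta>0$.

### B. Arbitrary open regions

We now treat $\sigma=1/T$ as a complex variable. Let $\mathcal B$ be the Banach space of bounded continuous functions on $\{\operatorname{Re}\sigma\ge\sigma_0\}$ that are holomorphic inside, with values in a given Banach space. For $f\in\mathcal B$, put
$$
\operatorname{ord}f=\liminf_{\sigma\to+\infty}\big(-\sigma^{-1}\log\|f(\sigma)\|\big).
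$$
The following facts are classical. The second is a weak form of the Ahlfors–Heins theorem [11].

**Lemma 3.** *(i) If $0\le a\le\operatorname{ord}f$ and $a<\infty$, then $\|f(\sigma)\|\le\|f\|_{\mathcal B}\,e^{-a(\operatorname{Re}\sigma-\sigma_0)}$. Hence $\mathcal B_a=\{f:\operatorname{ord}f\ge a\}$ is a closed subspace.*

*(ii) If $\operatorname{ord}f=a<\infty$, then $\sigma^{-1}\log\sup_{\sigma'\ge\sigma}\|f(\sigma')\|\to-a$ as $\sigma\to+\infty$.*

*Proof.* We may take $\sigma_0=0$ and $\|f\|_{\mathcal B}=1$. If $a<\operatorname{ord}f$, then $e^{a\sigma}f$ is of exponential type and is bounded on the imaginary axis and the positive real axis. The Phragmén–Lindelöf principle, in the two quadrants and then in the half-plane, bounds it by $1$. A passage to the limit completes (i).

If (ii) fails, there are $\eta>0$ and $\sigma_j\to\infty$ such that $\|e^{a\sigma}f(\sigma)\|\le e^{-\eta\sigma_j}$ on $[\sigma_j,(1+\eta)\sigma_j]$. In the half-plane slit along $[1,1+\eta]$, the harmonic measure of the slit at $x\in(0,1)$ is at least $cx$, by Hopf's lemma. After scaling, the two-constants theorem gives $\log\|e^{a\sigma}f(\sigma)\|\le-c\eta\sigma$ for $0<\sigma<\sigma_j$. Letting $j\to\infty$ contradicts $\operatorname{ord}f=a$. ∎

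**Theorem 3.** *For any nonempty open $\omega,O$ there is an at most countable set $\Theta\subset(0,\infty)$ such that, for all positive $\theta\notin\Theta$ and all nonempty open $E,F$,*
$$
\lim_{T\to0}4T\log\Gamma_T(E,F)=-\rho(E,F). \tag{13}
$$

*Proof.* Rescale the times in (3) to $[0,1]$. The heat semigroup is holomorphic and contractive in the right half-plane. Thus $1_EW_k(T,T)1_F$ extends to a holomorphic function $w_k(\sigma)$ with $\|w_k(\sigma)\|\le|\sigma|^{-2k-1}$. If $\sigma_0=2\sqrt R$, the map
$$
\theta\mapsto f_\theta=\sum_k(-\theta)^kw_k
$$
is holomorphic from $\{|\theta|<2R\}$ into $\mathcal B$. Lemma 1 gives $\operatorname{ord}f_\theta\ge\rho/4$. By Lemma 3(ii), it suffices to prove the reverse inequality.

Let $a>\rho/4$, and suppose that $f_\theta\in\mathcal B_a$ for infinitely many $\theta\in(0,R]$. The identity theorem in $\mathcal B/\mathcal B_a$ shows that $w_k\in\mathcal B_a$ for every $k$. On the other hand, fix a chain of energy less than $4a$. Since the sets are open, Lemma 2 applies to this chain for small $T$, and gives $\operatorname{ord}w_k<a$ for the corresponding $k$. So there are only finitely many such $\theta$.

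Let $\Theta$ be the union of these finite sets over integers $R$, balls $E,F$ with rational centers and radii, and rationals $a>\rho(E,F)/4$. General $E,F$ follow, since $\rho(E,F)$ is the infimum of $\rho$ over the rational balls they contain. ∎

### C. Separated regions

To remove $\Theta$ we invert the Laplace transform in $\sigma$. This turns $\sigma\partial_s-\Delta$ into
$$
\Box=\partial_r\partial_s-\Delta,
$$
the wave operator in null coordinates. The same lift is classical for the Schrödinger equation [12].

For a distribution $U(r,s,x)$ supported in $r\ge0$, define its *front* by
$$
\alpha(s,x)=\inf\{r:(r,s,x)\in\operatorname{supp}U\}\in[0,\infty].
$$
It is lower semicontinuous. We call $\alpha$ *forward* on an open set if
$$
\partial_s\phi+|\nabla\phi|^2=0 \tag{14}
$$
at each point of that set where $\alpha-\phi$ has a finite local minimum, for every smooth $\phi$. We call it *backward* if this holds after reversing $s$.

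Holmgren's theorem [13, Theorem 8.6.5] says that a distribution solution of $\Box U=0$ that vanishes on one side of a smooth noncharacteristic hypersurface vanishes near it. Hence (14) holds at such a minimum whenever $\Box U=0$ near $(\alpha(s,x),s,x)$.

The next lemma is the usual argument for semicontinuous solutions of Hamilton–Jacobi equations [14].

**Lemma 4.** *If $s<s'$ and $\alpha$ is forward near the segment from $(s,x)$ to $(s',x')$, then*
$$
\alpha(s',x')\le\alpha(s,x)+\frac{|x'-x|^2}{4(s'-s)}.
$$

*Proof.* Assume $\alpha(s,x)<\infty$. Let $\gamma(\tau)$ be the uniform motion along the segment, with velocity $v$. Fix $s_1<s$ close to $s$, and put
$$
\phi(\tau,w)=\frac{v\cdot w}2-\frac{|v|^2\tau}4-\frac{|w-\gamma(\tau)|^2}{2\eta}-\frac\eta{\tau-s_1}.
$$
Then
$$
\partial_\tau\phi+|\nabla\phi|^2=\eta^{-2}|w-\gamma(\tau)|^2+\eta(\tau-s_1)^{-2}>0.
$$
Minimize $\alpha-\phi$ on a thin tube $\{s_1<\tau\le s',\ |w-\gamma(\tau)|\le\delta\}$. By (14), the minimum is not interior. Since $\alpha\ge0$, it is not on the lateral boundary when $\eta$ is small. It is therefore attained at a point $(s',w_\eta)$, and $w_\eta\to x'$ as $\eta\to0$. Compare with the value at $(s,x)$ and use lower semicontinuity. ∎

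**Theorem 4.** *If $\overline\omega\cap\overline O=\emptyset$, then (13) holds for every $\theta>0$ and all nonempty open $E,F$.*

*Proof.* Fix a chain $(x_0,\dots,x_n)$ of energy $\mathcal E$. Moving $x_n$ slightly, we may assume $x_n\notin\partial\omega\cup\{x_0\}$. Let $h$ be the indicator of a closed ball $\Sigma\subset F$ centered at $x_n$ and disjoint from $\partial\omega\cup\{x_0\}$.

By Proposition 1, $y(s)=K^1_T(sT,T)h$ is the first component of the solution on $0<s<1$ of
$$
\begin{aligned}
(\sigma\partial_s-\Delta)y&=1_\omega p,& y(0)&=0,\\
(-\sigma\partial_s-\Delta)p&=-\theta1_Oy,& p(1)&=h.
\end{aligned} \tag{15}
$$
As in Theorem 3, it suffices to prove $\operatorname{ord}(1_Ey(1))\le\mathcal E/4$.

The Neumann series shows that $y,p\in\mathcal B$, with values in $C([0,1];H)$, for large $\sigma_0$. For $s>1$, set $p(s)=0$ and $y(s)=S_{(s-1)/\sigma}y(1)$. Let $Y,\Pi$ be the inverse Laplace transforms of $\sigma^{-2}y,\sigma^{-2}p$. They vanish for $r<0$ and solve the equations of (15) with $\partial_r$ in place of $\sigma$. Denote their fronts by $\alpha,\beta$.

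By Lemma 3(i) and a shift of contour, a front is at least $a$ on an open set exactly when the restriction of the corresponding function to that set has order at least $a$. Since $p(s)\to h$ as $\sigma\to+\infty$, this gives
$$
\beta=0\quad\text{on }(0,1)\times\Sigma. \tag{16}
$$

*Step 1: each region relays the signal.* In $\omega$, define
$$
V=(\partial_r\partial_s+\Delta)Y=2\Delta Y+\Pi\quad(0<s<1),\qquad V(s)=\Pi(-s)\quad(-1<s<0).
$$
Both pieces solve $\Box V=0$, because $\omega\cap O=\emptyset$. They agree at $s=0$, because $Y(0)=0$. The front $\zeta$ of $V$ is therefore forward on $(-1,1)\times\omega$. Also $\operatorname{supp}V\subset\operatorname{supp}Y$ for $s>0$. Lemma 4, applied from $(-s',x)$ to $(s,x)$, gives
$$
\alpha(s,x)\le\zeta(s,x)\le\beta(s',x),\qquad x\in\omega,\quad s,s'\in(0,1). \tag{17}
$$
In $O\setminus\Sigma$, glue $2\Delta\Pi-\theta Y$ to $-\theta Y(2-s)$ at $s=1$ and argue with time reversed. On $\Sigma$, use (16). We obtain
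$$
\beta(s,x)\le\alpha(s',x),\qquad x\in O,\quad s,s'\in(0,1). \tag{18}
$$

*Step 2: the sources cannot stop the fronts.* We claim that $\alpha$ is forward on $(0,1)\times\mathbb R^d$ and on $(0,2)\times(\mathbb R^d\setminus\Sigma)$.

Let $\alpha-\phi$ have a finite local minimum at a point $(s_*,x_*)$ of one of these sets, and put $r_*=\alpha(s_*,x_*)$. By Holmgren's theorem, we need only consider the case $(r_*,s_*,x_*)\in\operatorname{supp}(1_\omega\Pi)$. This point is then a limit of points $(r_i,s_i,w_i)\in\operatorname{supp}\Pi$ with $0<s_i<1$ and $w_i\in\omega$.

Suppose $x_*\in\Sigma$. Then $x_*\in\omega$, $s_*<1$ and $\beta(s_*,x_*)\le r_*$. By (17), $\zeta\ge\alpha$ nearby, with equality at $(s_*,x_*)$. So $\zeta-\phi$ also has a local minimum there, and (14) holds.

Suppose $x_*\notin\Sigma$. We show that this case cannot occur. Choose $\delta$ so that $B(x_*,4\delta)$ misses $\overline O\cup\Sigma$. Over this ball, $\Pi$ solves $(-\partial_r\partial_s-\Delta)\Pi=0$ for all $s>0$, and it vanishes when $r<0$ or $s>1$.

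Multiply $\Pi$ by a spatial cutoff supported in $B(x_*,3\delta)$ and equal to $1$ on $B(x_*,2\delta)$. The product solves the same wave equation with a source supported in $\operatorname{supp}\Pi\cap\{2\delta\le|x-x_*|\le3\delta\}$. For large $i$, finite speed of propagation gives a point $(r',s',w')$ of this set such that
$$
s_i<s'\le1,\qquad|w_i-w'|\ge\delta,\qquad r_i\ge r'+\frac{|w_i-w'|^2}{4(s'-s_i)}.
$$
Since $\beta$ is backward over the ball, (17) and Lemma 4 yield
$$
\alpha(s_i,w_i)\le\beta(s_i/2,w_i)\le r'+\frac{|w_i-w'|^2}{4(s'-s_i/2)}\le r_i-\frac{\delta^2s_i}8.
$$
In the limit, $r_*\le r_*-\delta^2s_*/8$, which is absurd. The claim is proved.

Likewise, $\beta$ is backward on $(0,1)\times\mathbb R^d$. Repeat the last argument with $(Y,\omega,s)$ and $(\Pi,O,1-s)$ exchanged, using (18). It now applies at every point of $\overline O$, because $Y$ has zero initial value everywhere and can be extended by zero to $s<0$.

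*Step 3: following the chain.* Start from $\beta(1-\eta,x_n)=0$. Apply Lemma 4 alternately to $\beta$ and $\alpha$ between the times $\eta$ and $1-\eta$, and switch at each relay by (17) or (18). Since $x_0\notin\Sigma$, one more application crosses $s=1$. We get
$$
\alpha(1+\eta,x_0)\le\alpha(1-\eta,x_0)\le\frac{\mathcal E}{4(1-2\eta)}. \tag{19}
$$
Take $B(x_0,2\delta)\subset E$. For real $\sigma$ and $1<s<1+2\eta$, the Gaussian bound on the heat kernel gives
$$
\|1_{B(x_0,\delta)}y(s)\|\le\|1_Ey(1)\|+Ce^{-\sigma\delta^2/16\eta}.
$$
Thus $\alpha(1+\eta,x_0)\ge\min\{\operatorname{ord}(1_Ey(1)),\ \delta^2/16\eta\}$. Letting $\eta\to0$ in (19) proves $\operatorname{ord}(1_Ey(1))\le\mathcal E/4$. ∎

### D. Free initial condition

The full kernel $K$ of [1] leaves $y(0)$ free and adds $(J_0y(0),y(0))_H$ to the squared norm. As in the heat example there, take $J_0=\lambda\,\mathrm{Id}$ with $\lambda>0$. The initial state then serves as a relay at every point, and the control region drops out of the rate.

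**Proposition 3.** *Theorems 1 and 3 hold for $K$ in place of $K^1$, provided that chains are formed with $\mathbb R^d$ in place of $\omega$ and $nL$ is replaced by $nL/2$ in (6).*

*Proof.* Regard $(\sqrt\lambda\,y(0),u)$ as the control in the proof of Proposition 1. Each factor $1_\omega dt_j$ in (3) becomes $1_\omega dt_j+\lambda^{-1}\delta_0(dt_j)$.

In Lemma 1, the time integrals now contribute at most $(1+\lambda^{-1})^{n/2}T^{n/2-1}$. In Lemma 2, keep only the Dirac masses at the odd vertices, so that the time integrals contribute $\lambda^{-n/2}(\varepsilon T)^{n/2-1}$. Both lemmas follow for the modified cost, with constants depending also on $\lambda$.

Inequality (7) holds with $L/2$ in place of $L$, and $\|w_k(\sigma)\|\le(1+\lambda^{-1})^{k+1}|\sigma|^{-k}$ for $|\sigma|\ge1$. After enlarging $\sigma_0$, the proofs of the two theorems apply unchanged. ∎

## Conclusion

For the LQ kernel and the Riccati operator of the heat equation, a routing cost takes the place of the squared distance in Varadhan's formula. Under the assumptions above, the rate depends on how the control and observation regions are arranged, and not on the size of the positive weight.

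We leave two questions open. We do not know whether exceptional weights actually occur when the regions touch or overlap, outside the situation of Theorem 2. We also do not know whether the supremum over horizons in (2) can be dropped for a fixed weight. Without it, (8) and (11) still give (10) locally in measure with respect to $\theta$.
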